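\documentclass[fleqn,10pt]{article}
\usepackage[a4paper,left=3cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm}
\setlist[description]{leftmargin=*}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{d}_H}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ee}{\bm{e}}
\newcommand{\nn}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{How Many Landmarks Determine All Hyperbolic Distances under Noise?}
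\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact distances to $d+1$ landmarks determine a point configuration in $d$-dimensional hyperbolic space. We ask how many landmarks are needed to recover every distance within $\delta$ when each measurement may be wrong by $\eps$. For configurations in a ball of radius $R$, and for $\delta$ above a constant multiple of $\eps$, we determine this number up to factors that depend only on $d$. For fixed $\delta$ it is of order $1+\eps^{d/2-1}e^{(d-2)R}+\eps^{d/2}e^{(d-1)R}$. Hence boundedly many landmarks suffice precisely when $\eps=\cO(e^{-R})$ in the plane, and precisely when $\eps=\cO(e^{-2R})$ in every higher dimension. The upper bound is attained by a deterministic selection rule, ALF (adaptive landmark frames). The lower bound holds for all adaptive and randomized methods.
\end{abstract}

\section{Introduction}
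Large networks are commonly embedded into hyperbolic space from their distances to a few landmark nodes, and the embedding is then used to estimate the distances that were never measured \cite{zhao,chowdhary}. Keller-Ressel and Nargang \cite{lhydra} gave this practice a theoretical basis: their method \texttt{L-hydra} recovers a configuration in $d$-dimensional hyperbolic space from exact distances to $d+1$ landmarks in general position, however many points there are. Observed distances, however, are at best approximately hyperbolic. Here we ask what becomes of the number $d+1$ when each of them carries an error of at most $\eps$ and all distances are to be recovered within $\delta$. The answer depends on the radius $R$ of the configuration. With $w=\sinh\delta$ and $q=w^2/\eps$, it is, up to factors depending only on $d$,
\begin{equation}\label{eq:Phi}
\Phi_d=\begin{cases}
1+\dfrac{R}{\log(1+q)}+\left(1+q^{-1}\right)\dfrac{\eps}{w}\,e^{R}, & d=2,\\[10pt]
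1+\left(q^{1-d/2}+q^{1-d}\right)\left(e^{(d-2)R}+\dfrac{\eps}{w}\,e^{(d-1)R}\right), & d\ge3.
\end{cases}
\end{equation}
In Theorem~\ref{thm:upper} we show that a new selection rule, \texttt{ALF}, needs $\cO(\Phi_d)$ landmarks, without any assumption of general position. In Theorem~\ref{thm:lower} we show that no method can do better. As $\eps\to0$ the count becomes bounded, in agreement with \cite{lhydra}. For fixed $\eps>0$, on the other hand, there are $n$-point instances of radius $\cO(\log n)$ on which a quarter of all points must be landmarks. Finally, in Section~\ref{sec:example} we give an example in which \texttt{L-hydra} turns noise of size $\eps$ into an error close to the diameter, although every point is a landmark.

\section{Background}

\subsection{Hyperbolic space}
We work with curvature $-1$; for curvature $-\kappa$, multiply $R$, $\eps$ and $\delta$ by $\sqrt\kappa$. With the Lorentz product $\xx\circ\yy=x_1y_1-x_2y_2-\dots-x_{d+1}y_{d+1}$, hyperbolic space is the hyperboloid $\cH_d=\{\xx:\xx\circ\xx=1,\ x_1>0\}$ with distance $\dist(\xx,\yy)=\arcosh(\xx\circ\yy)$. We also use the Poincar\'e ball and the upper half-space, see \cite{ratcliffe}. In these models the distance is given, respectively, by
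\begin{equation}\label{eq:models}
\sinh\frac{\dist(\uu,\uu')}{2}=\frac{|\uu-\uu'|}{\sqrt{(1-|\uu|^2)(1-|\uu'|^2)}},\qquad
\sinh\frac{\dist(\yy,\yy')}{2}=\frac{|\yy-\yy'|}{2\sqrt{y_dy'_d}},
\end{equation}
where $|\cdot|$ is the Euclidean norm. Any four points satisfy Gromov's condition
\begin{equation}\label{eq:four}
\dist(\xx,\xx')+\dist(\yy,\yy')\le\max\{\dist(\xx,\yy)+\dist(\xx',\yy'),\ \dist(\xx,\yy')+\dist(\xx',\yy)\}+C
\end{equation}
with an absolute constant $C$, see \cite[III.H.1]{bridson}. Throughout, $c$, $C$ and the constants implied by $\lesssim$, $\asymp$ and $\cO$ are positive and depend only on $d$, unless stated otherwise.

\subsection{Recovery from exact and from noisy distances}
Exact hyperbolic distances can be converted into coordinates by an eigendecomposition, either of the full matrix \cite{sala,hydra} or of its landmark block \cite{lhydra}; the Euclidean model for the latter is \cite{desilva}. Putinar and Vishwakarma \cite{putinar} treat exact completion for general chordal patterns of measurements. For noisy data, \cite{sala} contains a perturbation analysis for the full matrix, and \cite{tabaghi} proposes completion and denoising by semidefinite programming.

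Closest to our question are the Euclidean perturbation bounds of Arias-Castro, Javanmard and Pelletier \cite{arias}. They control the error of landmark scaling in terms of the width of a \emph{given} landmark set. Kleinberg, Slivkins and Wexler \cite{ksw} show that in doubling metrics a bounded number of random landmarks gives small relative error for \emph{most} pairs, and Kolbe and Pandey \cite{kolbe} predict distances from a sample in order to test Gromov hyperbolicity. Krauthgamer \cite{krauthgamer} proves lower bounds for estimates that use only the triangle inequality. Moran and Nesterova \cite{moran} locate a single target from adversarially perturbed distances to reference points of known position. To our knowledge, the number of landmarks needed to control \emph{all} hyperbolic distances under noise has not been studied.

\subsection{The role of flat point sets}
If the Gram matrix of a bounded set of Euclidean vectors is known within $\sigma$, then the vectors are known within $\cO(\sqrt\sigma)$, up to an orthogonal map. If the set has width $\omega$, they are known within $\cO(\sigma/\omega)$. This dichotomy is familiar from \cite{alestalo,arias}. We apply a weighted version of it around suitable centres and at all scales. Either a few landmarks determine a whole neighbourhood of the centre, or the configuration is nearly flat there. Flat pieces cannot be packed densely, and this limits the number of centres.

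We borrow several standard tools: the double farthest-point sweep \cite{chepoi}, the pivoted Cholesky factorization \cite{higham}, the tangent ball condition from Federer's theory of reach \cite{federer}, and the twin argument from the study of the metric dimension of graphs.

\section{The adaptive landmark algorithm}

\subsection{Formulation of the recovery problem}
Let $d\ge2$, $R\ge1$ and $0<\eps\le1$. Let $D=[d_{ij}]$ be a symmetric non-negative matrix with zero diagonal, indexed by the objects $V=\{1,\dots,n\}$. For a configuration $X=(\xx_1,\dots,\xx_n)$ in $\cH_d$ we write $\Delta_{ij}=\dist(\xx_i,\xx_j)$. We say that $X$ \emph{fits} a set $L\subset V$ if
\[|d_{ij}-\Delta_{ij}|\le\eps\qquad\text{for all }i\in L,\ j\in V.\]
An \emph{instance} is a matrix $D$ together with an unknown configuration $X$ that fits $V$ and lies in a ball of radius $R$. The size $n$ is arbitrary.

A \emph{landmark method} selects landmarks one at a time, learns the column of $D$ belonging to each, and finally returns estimates $\hat d_{ij}$. Each choice may depend on all columns seen so far. The method has \emph{accuracy} $\delta$ if $\max_{i,j}|\hat d_{ij}-\Delta_{ij}|\le\delta$ on every instance. A randomized method must achieve this with probability at least $3/4$. We denote by $\ell_d(R,\eps,\delta)$ the infimum, over all methods of accuracy $\delta$, of the worst-case expected number of landmarks.

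We first reduce the problem to a Euclidean one. Take as landmarks the object $1$, an object $a$ maximizing $d_{1a}$, and an object $b$ maximizing $d_{ab}$. Given $X$, let $\uu_j$ be the position of $\xx_j$ in a Poincar\'e ball centred at the midpoint of $\xx_a$ and $\xx_b$, and put
\[\tau_j=1-|\uu_j|^2,\qquad r_{ij}=|\uu_i-\uu_j|=\sqrt{\tau_i\tau_j}\,\sinh(\Delta_{ij}/2).\]
The observable counterparts of these quantities are
\begin{equation}\label{eq:observed}
t_j=\min\Big\{1,\frac{2}{1+\hat h_j}\Big\}\quad\text{with}\quad\hat h_j=\frac{\cosh d_{aj}+\cosh d_{bj}}{2\cosh(d_{ab}/2)},\qquad
\hat r_{ij}=\sqrt{t_it_j}\,\sinh(d_{ij}/2).
\end{equation}

\begin{lem}\label{lem:ball}
Let $X$ fit a set $L\supset\{1,a,b\}$. For $i\in L$ and $j\in V$ we have $e^{-2\eps}\le t_j/\tau_j\le e^{2\eps}$, $\hat r_{ij}\le32$ and
\begin{equation}\label{eq:error}
|\hat r_{ij}-r_{ij}|\lesssim\eps\left(\min\{r_{ij},\hat r_{ij}\}+\min\{t_i,t_j\}\right).
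\end{equation}
If $X$ lies in a ball of radius $R$, then also $t_j\gtrsim e^{-R}$.
\end{lem}
\begin{proof}
The midpoint is $\bm o=(\xx_a+\xx_b)/(2\cosh(\Delta_{ab}/2))$, and $\tau_j=2/(1+h_j)$ with $h_j=\bm o\circ\xx_j$. Thus $h_j$ is given by the formula for $\hat h_j$ with $\Delta$ in place of $D$. The first claim follows since $\log\cosh$ is $1$-Lipschitz. From $r_{ij}\le2$ and $\sqrt{\tau_i\tau_j}\cosh(\Delta_{ij}/2)\le3$ we get $\hat r_{ij}\le e^2(2\cosh\frac12+3\sinh\frac12)<32$.

With $m=\min\{d_{ij},\Delta_{ij}\}$, the mean value theorem gives $|\hat r_{ij}-r_{ij}|\lesssim\eps\sqrt{t_it_j}\cosh(m/2)$. If $m\ge1$, this is $\lesssim\eps\min\{r_{ij},\hat r_{ij}\}$. If $m<1$, then $\Delta_{ij}\le2$, so $h_i\asymp h_j$ and $t_i\asymp t_j$. This proves \eqref{eq:error}.

Finally, by \eqref{eq:four} and the choice of $a$ and $b$, we have $\Delta_{jk}+\Delta_{1a}\le\Delta_{1a}+\Delta_{ab}+4\eps+C$ for all $j,k$. Hence $h_j\lesssim e^{\Delta_{ab}/2}\le e^R$.
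\end{proof}

\subsection{Solving the recovery problem}
A \emph{frame} $(z,\theta)$ consists of a landmark $z$, its \emph{centre}, and a radius with $\eps t_z\le\theta\le32$. For $j\in V$ we set
\begin{equation}\label{eq:weights}
\rho_j=\hat r_{zj}+\theta,\qquad\lambda_j=\frac{\rho_j(\rho_j+t_z)}{\theta+t_z},\qquad\sigma=\frac{\eps(\theta+t_z)}{\theta}.
\end{equation}
The frame describes the vectors
\[\vv_0=2\uu_z,\qquad\vv_j=(\uu_j-\uu_z)/\lambda_j\quad(j\in V).\]
The weights $\lambda_j$ are chosen such that near and distant objects have the same noise level $\sigma$. We estimate the Gram matrix of these vectors by the symmetric matrix $\hat G$ with entries
\[\hat G_{00}=4(1-t_z),\qquad\hat G_{0j}=\frac{t_z-t_j-\hat r_{zj}^2}{\lambda_j},\qquad\hat G_{jk}=\frac{\hat r_{zj}^2+\hat r_{zk}^2-\hat r_{jk}^2}{2\lambda_j\lambda_k}.\]
The diagonal and the column $0$ of $\hat G$ are known. To read a column $k\in V$, we make $k$ a landmark.

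To \emph{factorize} the frame, start with $S=\hat G$ and with $\hat\vv_j=\bm0\in\RR^d$ for $0\le j\le n$. For $k=1,\dots,d$ do the following:
\begin{itemize}
\item Choose a pivot $p$ maximizing $S_{pp}$ and set $\omega=\sqrt{\max\{S_{pp},\sigma\}}$. If $S_{pp}\le\sigma$, stop.
\item Set the $k$-th coordinate of each $\hat\vv_j$ to $S_{jp}/\omega$, and replace $S_{ij}$ by $S_{ij}-S_{ip}S_{jp}/\omega^2$.
\end{itemize}
Only the diagonal and the pivot columns have to be evaluated. The values of $\omega$ are non-increasing, and the last one is called the \emph{width} of the frame. The factorization costs at most $d$ new landmarks. The width alone costs at most $d-1$, because it is known before the $d$-th pivot column is read.

\begin{lem}\label{lem:frame}
Let $(z,\theta)$ be a frame of width $\omega$, and let $X$ fit a set containing $1,a,b,z$ and the objects whose columns are read in the factorization. Then $\rho_j\asymp r_{zj}+\theta$ for $j\in V$. Moreover, there are an orthogonal matrix $Q$ and a unit vector $\nn$ such that for $0\le i,j\le n$
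\[\text{(a)}\ \ |\hat\vv_j-Q\vv_j|\lesssim\sigma/\omega,\qquad\text{(b)}\ \ |\hat\vv_i\cdot\hat\vv_j-\vv_i\cdot\vv_j|\lesssim\sigma,\qquad\text{(c)}\ \ |\nn\cdot\vv_j|\lesssim\omega.\]
\end{lem}
\begin{proof}
Write $t=t_z$. The first claim follows from \eqref{eq:error} and $\eps t\le\theta$. Since $\tau_j\le\tau_z+2r_{zj}$, we also have $t_j\lesssim t+\rho_j$.

We next show that all entries of $\hat G$ that are read have error $\cO(\sigma)$. Let $\rho_j\le\rho_k$. The lengths $r_{zj},r_{zk},r_{jk}$ are $\cO(\rho_k)$. By \eqref{eq:error} they are estimated within $\cO(\eps(\rho_k+t))$, which is itself $\cO(\rho_k)$. Their squares are therefore estimated within $\cO(\eps\rho_k(\rho_k+t))$. As $\lambda_j\ge\theta$, the error of $\hat G_{jk}$ is $\cO(\sigma)$. From $2\uu_z\cdot(\uu_j-\uu_z)=\tau_z-\tau_j-r_{zj}^2$ we see that the error of $\hat G_{0j}$ is
\[\lesssim\eps(1+\rho_j)(\rho_j+t)/\lambda_j=\eps(\theta+t)(1+1/\rho_j)\lesssim\sigma.\]
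The error of $\hat G_{00}$ is $\lesssim\eps\le\sigma$. Entries that are not read can be replaced by their true values without changing the result.

We construct orthonormal vectors $\ee_1,\ee_2,\dots$ inductively. Before step $k$, let $\yy_j$ be the projection of $\vv_j$ onto the orthogonal complement of $\ee_1,\dots,\ee_{k-1}$, and suppose that
\begin{equation}\label{eq:induction}
S_{ij}=\yy_i\cdot\yy_j+\cO(\sigma)\qquad\text{for all }i,j.
\end{equation}
Let $\omega_k\ge\sqrt\sigma$ be the value of $\omega$ in step $k$. Then $|\yy_j|\lesssim\omega_k$ for all $j$. If the procedure does not stop, choose a unit vector $\ee_k$ in the complement with $\yy_p=|\yy_p|\ee_k$. From $|\yy_p|^2=\omega_k^2+\cO(\sigma)$ we get $|\yy_p|=\omega_k+\cO(\sigma/\omega_k)$, and hence
\begin{equation}\label{eq:coordinate}
S_{jp}/\omega_k=\yy_j\cdot\ee_k+\cO(\sigma/\omega_k).
\end{equation}
Both $S_{jp}/\omega_k$ and $\yy_j\cdot\ee_k$ are $\cO(\omega_k)$. So $S_{ip}S_{jp}/\omega_k^2=(\yy_i\cdot\ee_k)(\yy_j\cdot\ee_k)+\cO(\sigma)$, and \eqref{eq:induction} persists after step $k$.

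At the end, either all $\yy_j$ vanish, or the procedure has stopped and $|\yy_j|\lesssim\sqrt\sigma=\sigma/\omega$. Complete the $\ee_k$ to an orthonormal basis, which defines $Q$. Then (a) follows from \eqref{eq:coordinate} and $\omega_k\ge\omega$. Claim (b) follows from \eqref{eq:induction}, since the final matrix is $S_{ij}=\hat G_{ij}-\hat\vv_i\cdot\hat\vv_j$. For (c), take $\nn$ orthogonal to $\ee_1,\dots,\ee_{k-1}$, where $k$ is the last step begun.
\end{proof}

Let $\gamma=\gamma_d\in(0,1]$ be a small constant, which is fixed in the proof of Theorem~\ref{thm:upper}(i). Define $\eta$, $\alpha$ and $\mu>0$ by
\begin{equation}\label{eq:parameters}
\eta=\gamma\sinh\delta,\qquad\alpha=\eps/\eta,\qquad\mu(\mu+1)=\eta^2/\eps.
\end{equation}
We assume that $\delta\ge K_d\eps$, where the constant $K_d$ is chosen after $\gamma$. Then $\alpha\le1/(\gamma K_d)$ is as small as we need. In particular $\alpha\le1/4$, and $\mu\ge\eta/2=\eps/(2\alpha)\ge2\eps$.

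We call a frame \emph{rigid} if
\begin{equation}\label{eq:rigid}
\theta\sigma/\omega\le\eta\,t_z.
\end{equation}
Since $\omega\ge\sqrt\sigma$, the left side is at most $\sqrt{\eps\theta(\theta+t_z)}$. So every frame with $\theta\le\mu t_z$ is rigid. Algorithm~\ref{algo} covers the objects by rigid frames, working from the outside inwards. The bound $\mu\ge2\eps$ ensures that all its radii satisfy $\theta\ge\eps t_z$.

\begin{algorithm}
\caption{\texttt{ALF}$\,(D,d,\eps,\delta)$}\label{algo}
\begin{description}
\item[Input] Access to the columns of $D$, the dimension $d$, the noise level $\eps$ and the accuracy $\delta$.
\item[Step 1] Select the landmarks $1,a,b$ and compute all $t_j$ from \eqref{eq:observed}. Mark all objects as unsettled.
\item[Step 2] Make an unsettled object $z$ with smallest $t_z$ a landmark. Let $\theta$ be the largest number in $2^{\ZZ}$ not exceeding $\min\{\mu t_z,32\}$. As long as $\theta<32$ and the frame $(z,2\theta)$ is rigid, double $\theta$. Each such \emph{test} computes only the width. Call the final radius $\theta_z$.
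\item[Step 3] Factorize the frame $(z,\theta_z)$ and settle all unsettled objects $i$ with $\hat r_{zi}\le\theta_z$. If an object remains unsettled, go to Step 2.
\item[Return] The set $L$ of all landmarks and the factorized frames.
\end{description}
\end{algorithm}

Each round settles at least its own centre. By Lemma~\ref{lem:ball}, a round with $\theta_z=32$ is the last one. For the centre $z$ of any other round, the frame $(z,2\theta_z)$ is not rigid and $\theta_z>\mu t_z/2$.

\subsection{Theoretical properties}
Our main results are the following two theorems, in which $\Phi_d$ is given by \eqref{eq:Phi}.

\begin{thm}[Stable Recovery]\label{thm:upper}
For each $d\ge2$ there are constants $\gamma_d$ and $K_d$ with the following property. Let $R\ge1$, $0<\eps\le1$ and $\delta\ge K_d\eps$, and let $L$ be the set returned by \texttt{ALF} on an arbitrary instance. Then:
\begin{enumerate}[label=(\roman*)]
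\item Any two configurations $X,X'$ that fit $L$ satisfy $|\Delta_{ij}-\Delta'_{ij}|\le2\delta$ for all $i,j\in V$.
\item $|L|\lesssim\Phi_d$.
\end{enumerate}
Accuracy $\delta$ is therefore attained by taking $\hat d_{ij}$ halfway between the infimum and the supremum of $\Delta_{ij}$ over all configurations that fit $L$.
\end{thm}

\begin{thm}[Optimality]\label{thm:lower}
Let $d\ge2$, $R\ge1$, $0<\eps\le1$ and $0<\delta<R$. There is an instance with $n\gtrsim\Phi_d$ objects on which every landmark method of accuracy $\delta$ selects at least $n/4$ landmarks in expectation. This remains true if accuracy is required only when $D$ is a metric.
\end{thm}

\begin{proof}[Proof of Thm.~\ref{thm:upper}(i)]
Let $i$ be settled no later than $j$, by the rigid frame $(z,\theta)$, and write $t=t_z$. Then $\rho_i\le2\theta$ and $\lambda_i\le4\theta$, and the choice of $z$ gives $t_i,t_j\ge t$. We claim that
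\begin{equation}\label{eq:claim}
|r_{ij}-r'_{ij}|\lesssim\eps r_{ij}+\eta t,
\end{equation}
where primes refer to $X'$. Since $\rho_k\asymp r_{zk}+\theta$ for all $k$, there is a constant $C_1$ such that $\rho_j>C_1\theta$ implies $r_{ij}\asymp\rho_j$.

Suppose first that $\rho_j\le C_1\theta$. Then $\lambda_j\lesssim\theta$. By Lemma~\ref{lem:frame}(a) and \eqref{eq:rigid}, both $r_{ij}$ and $r'_{ij}$ lie within $\cO(\theta\sigma/\omega)=\cO(\eta t)$ of the observable number
\begin{equation}\label{eq:near}
|\lambda_i\hat\vv_i-\lambda_j\hat\vv_j|.
\end{equation}
Suppose next that $\rho_j>C_1\theta$. We have $\lambda_i\lambda_j\sigma\le4\eps\rho_j(\rho_j+t)$. By Lemma~\ref{lem:frame}(b) and \eqref{eq:error}, both $r_{ij}^2$ and $(r'_{ij})^2$ lie within $\cO(\eps\rho_j(\rho_j+t))$ of the observable number
\begin{equation}\label{eq:far}
\hat r_{zi}^2+\hat r_{zj}^2-2\lambda_i\lambda_j\,\hat\vv_i\cdot\hat\vv_j.
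\end{equation}
Dividing by $r_{ij}\asymp\rho_j$ gives $|r_{ij}-r'_{ij}|\lesssim\eps(r_{ij}+t)$. As $\eps\le\eta$, this proves \eqref{eq:claim}.

Now put $s=\sinh(\Delta_{ij}/2)=r_{ij}/\sqrt{\tau_i\tau_j}$ and define $s'$ likewise. For $k\in\{i,j\}$, Lemma~\ref{lem:ball} gives $\tau'_k\ge e^{-4\eps}\tau_k$ and $\tau'_k\ge e^{-2}t$. So \eqref{eq:claim} yields $s'\le s+C_2\eta\max\{1,s\}$, with $C_2$ independent of $\gamma$. Choosing $\gamma\le1/C_2$, we obtain
\[s'\le s\cosh\delta+\sqrt{1+s^2}\,\sinh\delta=\sinh(\Delta_{ij}/2+\delta).\]
Hence $\Delta'_{ij}\le\Delta_{ij}+2\delta$, and the roles of $X$ and $X'$ can be exchanged.
\end{proof}

The second part rests on a packing bound for the centres. Put $B=\max\{2,\mu\}$.

\begin{lem}\label{lem:packing}
Let $0<\tau\le1$ and $\mu\tau/2\le\theta\le32$. Let $Z(\tau,\theta)$ be the set of centres $z$ chosen in Step~2 that satisfy $\tau\le t_z<B\tau$ and $\theta_z\ge\theta$. Then
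\[|Z(\tau,\theta)|\lesssim\theta^{2-d}\,(1+\tau/\theta)\,(1+\alpha/\tau).\]
\end{lem}
\begin{proof}
We work with the configuration of the instance, and all distances are Euclidean distances between the points $\uu_j$. The asserted bound is $\gtrsim1$, so we may discard the centre of the last round. Call the remaining set $Z$ and put $\beta=\alpha/\tau$. Note that $t_z<B\tau\le2(\tau+\theta)$ for $z\in Z$.

\emph{Separation.} If a centre $j$ is chosen after $z\in Z$, then $\theta_z<\hat r_{zj}\le C(r_{zj}+\eps t_z)$ by \eqref{eq:error}. Here $\eps t_z\le2\alpha\mu t_z\le4\alpha\theta_z$. For $\alpha$ small enough we conclude that
\begin{equation}\label{eq:separation}
r_{zj}\gtrsim\theta_z\ge\theta.
\end{equation}

\emph{Flatness.} For $z\in Z$ the frame $(z,2\theta_z)$ is not rigid, so its width is less than $\beta(2\theta_z+t_z)$. Lemma~\ref{lem:frame}(c) gives a unit vector $\nn_z$ such that, for all $j\in V$,
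\begin{equation}\label{eq:flat0}
|\nn_z\cdot(\uu_j-\uu_z)|\lesssim\beta(r_{zj}+\theta_z)(r_{zj}+\theta_z+t_z),\qquad|\nn_z\cdot\uu_z|\lesssim\beta(\theta_z+t_z).
\end{equation}
Let $W\subset Z$ have at least two elements, let $i\in W$, and let $r_i$ be the distance from $i$ to a nearest neighbour in $W$. Among $i$ and this neighbour, let $z$ be the one chosen first. Then $r_{zi}\le r_i$. By \eqref{eq:separation} we have $\theta\le\theta_z\lesssim r_i$, and hence $t_z\lesssim\tau+r_i$. We apply \eqref{eq:flat0} to $i$ and to $j\in W\setminus\{i\}$, using $r_{zj}\le2r_{ij}$ and $r_i\le r_{ij}\le2$. It follows that $\nn=\nn_z$ satisfies
\begin{equation}\label{eq:flat}
|\nn\cdot(\uu_j-\uu_i)|\lesssim\beta r_{ij}(r_{ij}+\tau)\quad(j\in W),\qquad|\nn\cdot\uu_i|\lesssim\beta(r_i+\tau).
\end{equation}

\emph{Large scales.} Put $\varrho=64(\tau+\theta)$, so that $\tau_i\le e^2t_i\le\varrho/4$ for $i\in Z$. Let $Y$ be a maximal $\varrho$-separated subset of $Z$. We claim that
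\begin{equation}\label{eq:large}
|Y|\lesssim\varrho^{2-d}(1+\beta).
\end{equation}
Since $\varrho\lesssim1$, we may assume $|Y|\ge2$. Then $\varrho\le2$ and $|\uu_i|^2\ge1/2$ for $i\in Y$. The radial projections $\bxi_i=\uu_i/|\uu_i|$ satisfy $|\bxi_i-\uu_i|\le\tau_i\le\varrho/4$, so $|\bxi_i-\bxi_j|\ge r_{ij}/2$ on $Y$. Fix $i\in Y$ and take $\nn$ from \eqref{eq:flat} with $W=Y$. For $j\in Y\setminus\{i\}$ we have $\tau\le\varrho\le r_i\le r_{ij}$, and thus
\[|\nn\cdot(\bxi_j-\bxi_i)|\le\frac{|\nn\cdot(\uu_j-\uu_i)|}{|\uu_j|}+|\nn\cdot\uu_i|\,\Big|\frac1{|\uu_j|}-\frac1{|\uu_i|}\Big|\lesssim\beta r_{ij}^2+\beta r_i\varrho\lesssim\beta|\bxi_j-\bxi_i|^2.\]
Consider the truncated Voronoi cell
\[P_i=\{\yy\in\RR^d:\ |\yy|\le2,\ \ 2(\yy-\bxi_i)\cdot(\bxi_j-\bxi_i)\le|\bxi_j-\bxi_i|^2\text{ for all }j\in Y\}.\]
It is convex. It contains the origin, the ball of radius $r_i/4$ around $\bxi_i$, and the point $\bxi_i+T\nn$, where $T=c/(1+\beta)$ with a small $c\le1$. There are two cases.
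\begin{itemize}
\item If $|\nn\cdot\bxi_i|\le1/2$, then $P_i$ contains the simplex with vertex $\bxi_i$ whose edges at that vertex are $-\bxi_i$, $T\nn$, and $d-2$ vectors of length $\varrho/4$ orthogonal to these two and to each other. Its volume is $\gtrsim T\varrho^{d-2}$.
\item If $|\nn\cdot\bxi_i|>1/2$, then \eqref{eq:flat} gives $\beta r_i\gtrsim1$, so $r_i\gtrsim T$. The convex hull of the origin and the ball has volume $\gtrsim r_i^{d-1}\gtrsim T\varrho^{d-2}$.
\end{itemize}
The cells have disjoint interiors and lie in a ball of radius $2$. This proves \eqref{eq:large}.

\emph{Small scales.} The set $Z$ is covered by $|Y|$ balls of radius $\varrho$. Let $W$ be the part of $Z$ in one of them. If $\theta\ge\tau$, then $|W|\lesssim1$ by \eqref{eq:separation}, and the lemma follows from \eqref{eq:large}.

If $\theta<\tau$, it remains to show that $|W|\lesssim(\tau/\theta)^{d-1}$, and we may assume $|W|\ge2$. The diameter of $W$ is $\cO(\tau)$. By \eqref{eq:flat}, each $i\in W$ has a unit vector $\nn$ with $|\nn\cdot(\uu_j-\uu_i)|\le C\alpha r_{ij}\le r_{ij}/4$ for all $j\in W$, provided $\alpha$ is small enough. Split $W$ into $\cO(1)$ classes, in each of which these vectors lie within $1/4$ of a common unit vector $\nn_0$. Within a class, $|\nn_0\cdot(\uu_j-\uu_i)|\le r_{ij}/2$. The orthogonal projection of the class onto $\nn_0^\perp$ is therefore injective, and its image is $c\theta$-separated and of diameter $\cO(\tau)$. So each class has $\cO((\tau/\theta)^{d-1})$ elements.
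\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}(ii)]
A round selects at most $d+1$ landmarks, plus at most $d-1$ for each test. The round with centre $z$ tests only frames $(z,2\theta)$ with $\theta\in2^\ZZ$ and $\mu t_z/2<\theta\le\theta_z$. Divide the centres into layers $\tau\le t_z<B\tau$, where $\tau$ runs through the numbers $B^k\min_jt_j\le1$, $k=0,1,\dots$. By Lemma~\ref{lem:ball}, the smallest $\tau$ is $\gtrsim e^{-R}$. Since $\gamma$ is now fixed, we have
\begin{equation}\label{eq:mu}
\mu\asymp\min\{q,\sqrt q\},\qquad\alpha\asymp\eps/w.
\end{equation}

Let $d\ge3$. Every round but the last contains a test, so it suffices to count the tests. By Lemma~\ref{lem:packing} and two geometric summations, their number is at most
\begin{align*}
\sum_\tau\ \sum_{\theta\in2^\ZZ,\ \mu\tau/2<\theta\le32}|Z(\tau,\theta)|&\lesssim\sum_\tau(\mu\tau)^{2-d}(1+1/\mu)(1+\alpha/\tau)\\
&\lesssim(\mu^{2-d}+\mu^{1-d})\left(e^{(d-2)R}+\alpha e^{(d-1)R}\right).
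\end{align*}
By \eqref{eq:mu}, $\mu^{2-d}+\mu^{1-d}\asymp q^{1-d/2}+q^{1-d}$, and hence $|L|\lesssim\Phi_d$.

Let $d=2$. If $t_z<3/4$, then $\hat G_{00}>1>\hat G_{jj}$ for all $j\in V$. The first pivot is then $0$, and a test selects no landmark at all. The number of tests with $t_z\ge3/4$ is at most $\sum_\theta|Z(3/4,\theta)|\lesssim\sum_\theta1/\theta\lesssim1/\mu$, where $\theta\in2^\ZZ$ runs through $(3\mu/8,32]$. It remains to count the rounds. Apart from the last centre, the centres in the layer of $\tau$ belong to $Z(\tau,\mu\tau/2)$. There are $\cO(1+R/\log B)$ layers, so
\[|L|\lesssim(1+1/\mu)\left(1+R/\log B+\alpha e^R\right).\]
Using \eqref{eq:mu} separately for $q\le1$ and $q>1$, we see that this is $\cO(\Phi_2)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Call pairs $(\xx_k,\xx'_k)$, $k=1,\dots,N$, of points in a ball of radius $R$ a \emph{hidden family} if
\begin{equation}\label{eq:hidden}
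\dist(\xx_k,\xx'_k)>2\delta,\qquad|\dist(\xx'_k,\xx_m)-\dist(\xx_k,\xx_m)|\le\eps/6\quad\text{for }m\ne k.
\end{equation}
Given such a family, place two twin objects at each $\xx_k$, so that $n=2N$. Let $D^{(0)}$ be their distance matrix with $\eps/2$ added off the diagonal. Define $D^{(k)}$ by changing only the dissimilarity between the $k$-th twins, to $\dist(\xx_k,\xx'_k)+\eps/2$. It forms an instance with the configuration in which one of these twins is moved to $\xx'_k$. In all $N+1$ instances the off-diagonal entries exceed the true distances by amounts in $[\eps/3,2\eps/3]$, so all the matrices are metrics.

Let $E_k$ be the event that a given method selects neither of the $k$-th twins and estimates their distance to be at most $\delta$. This event has the same probability under $D^{(0)}$ and $D^{(k)}$. Under $D^{(k)}$ it implies failure, so its probability is at most $1/4$. Under $D^{(0)}$ the estimate is at most $\delta$ with probability at least $3/4$, so one of the $k$-th twins is selected with probability at least $1/2$. The expected number of landmarks on $D^{(0)}$ is thus at least $N/2=n/4$.

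It remains to find a hidden family with $N\gtrsim\Phi_d$. The endpoints of a diameter give $N=1$, since $\delta<R$. If $w>e^R/30$, then $q\gtrsim e^{2R}$ and $\Phi_d\lesssim1$, and we are done. So let $w\le e^R/30$.

\emph{Parallel sheets.} In the upper half-space, the ball of radius $R$ around $(0,\dots,0,e^R/2)$ is given by $y_1^2+\dots+y_{d-1}^2\le(y_d-1/2)(e^{2R}/2-y_d)$. As $R\ge1$, it contains all points with $1\le y_d\le2$ and $|(y_1,\dots,y_{d-1})|\le e^R/3$. Let $\mu_0>0$ solve $\mu_0(\mu_0+1)=q$, and put $g=240\mu_0$ and $g_1=240w/\eps$. Take as $\xx_k$ all points with
\[y_1\in g_1\ZZ,\qquad y_2,\dots,y_{d-1}\in g\ZZ,\qquad y_d\in(1+g\ZZ)\cap[1,2],\qquad|(y_1,\dots,y_{d-1})|\le e^R/6.\]
Obtain $\xx'_k$ from $\xx_k$ by adding $5w$ to the first coordinate. All these points lie in the ball, and \eqref{eq:models} gives $\sinh(\dist(\xx_k,\xx'_k)/2)\ge5w/4>\sinh\delta$.

For two points at fixed heights in $[1,2]$, the hyperbolic distance is a function of the Euclidean distance $r$, with derivative at most $2/\sqrt{4+r^2}\le3/(1+r)$. We compare $r=|\xx_k-\xx_m|$ with $r'=|\xx'_k-\xx_m|$.
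\begin{itemize}
\item If the first coordinates of $\xx_k$ and $\xx_m$ differ, then $|r-r'|\le5w$ and $r,r'\ge g_1/2$. The hyperbolic distance changes by at most $30w/g_1=\eps/8$.
\item If they agree, then $r\ge g$ and $0\le r'-r\le25w^2/(2g)$. The hyperbolic distance changes by at most $75w^2/(2g(1+g))\le75\eps/480<\eps/6$.
\end{itemize}
So the family is hidden. Its size is
\[N\gtrsim\Big(1+\frac{e^R}{g_1}\Big)\Big(\frac{e^R}{g}\Big)^{d-2}\Big(1+\frac1g\Big)\asymp\left(q^{1-d/2}+q^{1-d}\right)\Big(e^{(d-2)R}+\frac\eps we^{(d-1)R}\Big).\]
This completes the proof for $d\ge3$, and for $d=2$ it accounts for the last term of $\Phi_2$.

\emph{Reflections in a line.} Let $d=2$. From $\log x\le x$ with $x=e^R/(1+q)$ we get
\begin{equation}\label{eq:absorb}
\frac{R}{\log(1+q)}\le1+\frac{e^R}{q\log(1+q)}.
\end{equation}
If $\delta>1/4$, then $q\ge w/(4\eps)\ge1/16$. The right side is then $\cO(1+\eps e^R/w)$, and we are done. If $\delta\le1/4$, put $g=\arsinh(54q)\lesssim\log(1+q)$. For the integers $k$ with $|k|g\le R/2$, take the points
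\[\xx_k=(\cosh2\delta\,\cosh kg,\ \cosh2\delta\,\sinh kg,\ \sinh2\delta)\in\cH_2,\]
and obtain $\xx'_k$ by changing the sign of the last coordinate. All these points lie within $R/2+2\delta\le R$ of $(1,0,0)$, and $\dist(\xx_k,\xx'_k)=4\delta$. For $m\ne k$ we have $\xx_k\circ\xx_m\ge\cosh g$ and $\xx'_k\circ\xx_m-\xx_k\circ\xx_m=2\sinh^22\delta\le9w^2$. The distance thus changes by at most $9w^2/\sinh g=\eps/6$. This is a hidden family of size $N\gtrsim R/\log(1+q)$, and the largest of our families has $N\gtrsim\Phi_2$.
\end{proof}

\begin{cor}[Number of landmarks]\label{cor:main}
For $d\ge2$, $R\ge1$, $0<\eps\le1$ and $K_d\eps\le\delta<R$ we have $\ell_d(R,\eps,\delta)\asymp\Phi_d$. If the implied constants may also depend on $\delta$, then
\[\ell_d(R,\eps,\delta)\asymp1+\eps^{d/2-1}e^{(d-2)R}+\eps^{d/2}e^{(d-1)R}.\]
For fixed $\delta$ and $R\to\infty$, this stays bounded if and only if $\eps=\cO(e^{-R})$ when $d=2$, and if and only if $\eps=\cO(e^{-2R})$ when $d\ge3$.
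\end{cor}
\begin{proof}
The first claim combines the two theorems. For fixed $\delta$ we have $w\asymp1$ and $q\asymp1/\eps$, and for $d=2$ the middle term of $\Phi_2$ is absorbed by \eqref{eq:absorb}. The last claim can be read off from the resulting formula.
\end{proof}
\begin{rem}
At the finest accuracy that we cover, $\delta=K_d\eps$, the number of landmarks is of order $(e^R/\eps)^{d-1}$. We make no claim of optimality for $\delta<K_d\eps$.
\end{rem}

\subsection{Practical implementation}
\begin{description}
\item[Runtime.] \texttt{ALF} does not need to know $R$. Each frame takes $\cO(n)$ operations once its columns are available. For $d\ge3$ the total is $\cO(n\Phi_d)$. For $d=2$ there is an additional factor $\cO(R+\log(1/\eps))$, which bounds the number of tests per round.
\item[Explicit estimates.] Let $\tilde r_{ij}$ be the number \eqref{eq:near} or the square root of the positive part of \eqref{eq:far}, according to the case, and put $\tilde s=\tilde r_{ij}/\sqrt{t_it_j}$. The proof of Theorem~\ref{thm:upper}(i) gives $|\tilde s-s|\lesssim\eta\max\{1,s\}$. For $\delta\le1$ and $\gamma$ small enough, $2\arsinh\tilde s$ is therefore within $\delta$ of $\Delta_{ij}$. It is computed from the stored frames in $\cO(1)$ operations.
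\item[Coordinates.] By Theorem~\ref{thm:upper}(i), every embedding that matches the landmark columns within $\eps$ has error at most $2\delta$ on all pairs. This gives a certificate that can be checked without any further measurement. Such an embedding exists, but finding it is a non-convex problem, for which we do not claim an efficient algorithm.
\item[Scope.] The constants have not been optimized and may grow quickly with $d$. The results concern worst-case noise. The matrices in Theorem~\ref{thm:lower} are metrics, and hence shortest-path matrices of weighted networks; we do not prove the lower bound for unweighted ones.
\end{description}

\section{Comparison with \texttt{L-hydra}}\label{sec:example}
One may ask whether stability can also be obtained just by giving \texttt{L-hydra} more landmarks. The following example in dimension $d=2$, which can be solved exactly, shows that even using all objects as landmarks is not enough. In that case \texttt{L-hydra} takes as spatial coordinates the unit eigenvectors of $A=\cosh D$ for the two most negative eigenvalues $\lambda$, each multiplied by $\sqrt{-\lambda}$. It then projects to $\cH_2$ along the first axis, see \cite[Alg.~1 and Sec.~3.4]{lhydra}.

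Consider ten objects $(k,s)$ with $k\in\ZZ/5\ZZ$ and $s\in\{0,1\}$. Place $(k,s)$ on the circle of radius $R$ at the angle $\phi_k=2\pi k/5$. With $M=\sinh^2R$ and $\phi=\phi_k-\phi_{k'}$, define $D$ by
\[A_{(k,s),(k',s')}=1+M(1-\cos\phi)\Big(1+\frac\eps2(s-s')\sin\phi\Big).\]
Without the last factor this is the exact Lorentz Gram matrix. The factor multiplies $\sinh^2(\Delta_{ij}/2)$ by a number in $[e^{-\eps},e^\eps]$, so it changes each distance by at most $\eps$.

The Fourier transform in $k$ splits $A$ into $2\times2$ blocks. The block of frequency $0$ is positive semidefinite, and those of frequency $\pm2$ have eigenvalues $\pm5M\eps/8$. The block of frequency $1$ is
\[-\frac{5M}{2}\begin{pmatrix}1&1-\mathrm{i}\eps/2\\1+\mathrm{i}\eps/2&1\end{pmatrix},\]
and that of frequency $-1$ is its complex conjugate. So the smallest eigenvalue of $A$ is $\lambda=-\frac52M(1+\sqrt{1+\eps^2/4})$, with multiplicity two. Orthonormal eigenvectors are $\cos(\phi_k+s\psi)/\sqrt5$ and $\sin(\phi_k+s\psi)/\sqrt5$, where $\psi=\arctan(\eps/2)$.

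The objects $(k,0)$ and $(k,1)$ thus receive spatial coordinates of length $\sqrt{-\lambda/5}\ge\sinh R$ that enclose the angle $\psi$. Their true and their observed distance are both $0$. Since $\sin(\psi/2)\ge\eps/5$, their embedded distance is at least
\[2\arsinh\Big(\frac{\eps\sinh R}{5}\Big)\ge2R-2\log(1/\eps)-\cO(1).\]
Replacing every object by the same number of copies leaves the embedding unchanged, so this error persists for arbitrarily many landmarks. By contrast, Theorem~\ref{thm:upper} gives accuracy $K_d\eps$ on every instance, whatever its radius.

\end{document}
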